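# A SHORT PROOF OF THE EQUIVALENCE OF TWO ORTHOGONAL LOADINGS PARTIAL LEAST SQUARES ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Goutis's theorem that the multiple regression can be dropped from univariate orthogonal loadings partial least squares. In exact arithmetic, and for as long as the usual algorithm is defined, his algorithm yields the same bilinear decomposition and, up to sign, the same scores and loadings. The proof rests on one observation: the transposed deflated matrix annihilates the response and every score except the latest. The qualification about signs is absent from the original statement, but it is necessary. We show that the signs alternate, and that one extra minus sign in the algorithm makes the vectors identical.

*Key words and phrases*: Bilinear decomposition, calibration, deflation, partial least squares.

## 1 Introduction

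The orthogonal loadings algorithm[1,2] for partial least squares (PLS) regresses the response on all the available scores each time it extracts a factor. For a univariate response, Goutis[3] found that the latest score can take the place of the regression residual without changing the decomposition of the data matrix. His proof uses four lemmas, Moore–Penrose inverses and four families of projection matrices.

The result can also be reached through Krylov spaces. Helland[4] identified the span of the loadings as such a space, and the related links of PLS with conjugate gradients and Lanczos bidiagonalisation are well known[5,6,7,8]. On this route one shows that each algorithm orthonormalises the same Krylov sequence, and then appeals to the uniqueness of orthonormalisation.

This note gives a direct proof that needs neither construction. We keep Goutis's reduction of the problem to the proportionality of two vectors, but obtain that proportionality by multiplying the regression equation by a single matrix. The proof relies on no earlier result about PLS. It does not even use the orthogonality of the loadings or the normal equations.

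Theorem 2.1 of Goutis[3] calls the two sets of scores and loadings identical. This must be read up to sign, as an example below shows. That reading agrees with his description of the equivalence in terms of bilinear forms, and it is the conclusion of his argument. After proving the theorem we determine the signs exactly.

## 2 Equivalence of the orthogonal loadings methods

Let $\mathbf X$ be a real $n\times k$ matrix and $\mathbf y$ a real $n\times1$ vector. In applications both are centered, but we need no assumption on centering or rank. The usual algorithm starts from $\mathbf E_0=\mathbf X$, $\mathbf f_0=\mathbf y$ and computes, for $i=1,2,\ldots,r$,

$$
\begin{aligned}
\mathbf p_i&=\mathbf E_{i-1}^T\mathbf f_{i-1}\,/\,\|\mathbf E_{i-1}^T\mathbf f_{i-1}\| &&(1)\\
\mathbf t_i&=\mathbf E_{i-1}\mathbf p_i &&(2)\\
\mathbf E_i&=\mathbf E_{i-1}-\mathbf t_i\mathbf p_i^T &&(3)\\
\mathbf f_i&=\mathbf y-\mathbf T_i(\mathbf T_i^T\mathbf T_i)^{-1}\mathbf T_i^T\mathbf y, &&(4)
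\end{aligned}
$$

where $\mathbf T_i=(\mathbf t_1\ \ldots\ \mathbf t_i)$ and the norm is Euclidean. Goutis's fast algorithm starts from $\tilde{\mathbf E}_0=\mathbf X$, $\mathbf g_0=\mathbf y$ and computes

$$
\begin{aligned}
\tilde{\mathbf p}_i&=\tilde{\mathbf E}_{i-1}^T\mathbf g_{i-1}\,/\,\|\tilde{\mathbf E}_{i-1}^T\mathbf g_{i-1}\| &&(5)\\
\tilde{\mathbf t}_i&=\tilde{\mathbf E}_{i-1}\tilde{\mathbf p}_i &&(6)\\
\tilde{\mathbf E}_i&=\tilde{\mathbf E}_{i-1}-\tilde{\mathbf t}_i\tilde{\mathbf p}_i^T &&(7)\\
\mathbf g_i&=\tilde{\mathbf t}_i. &&(8)
\end{aligned}
$$

We say that an algorithm is *defined for $r$ steps* if those steps involve no division by zero and no inversion of a singular matrix.

To see that the signs can differ, take the centered data

$$
\mathbf X=\begin{pmatrix}1&1\\-1&0\\0&-1\end{pmatrix},\qquad
\mathbf y=\begin{pmatrix}1\\-2\\1\end{pmatrix}.
$$

Both methods begin with $\mathbf p_1=(1,0)^T$ and $\mathbf t_1=(1,-1,0)^T$, and (4) gives $\mathbf f_1=(-\tfrac12,-\tfrac12,1)^T$. Then $\mathbf E_1^T\mathbf f_1=(0,-\tfrac32)^T$ while $\mathbf E_1^T\mathbf t_1=(0,1)^T$, so $\tilde{\mathbf p}_2=-\mathbf p_2$.

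The proof of the equivalence needs one lemma.

**Lemma 2.1** *If (5)–(8) is defined for $i$ steps, then $\tilde{\mathbf E}_i^T$ annihilates $\mathbf g_0,\ldots,\mathbf g_{i-1}$.*

**Proof.** Let $1\le j\le i$. By (6) and (7),

$$
\tilde{\mathbf E}_j^T=(\mathbf I-\tilde{\mathbf p}_j\tilde{\mathbf p}_j^T)\,\tilde{\mathbf E}_{j-1}^T .
$$

By (5), $\tilde{\mathbf E}_{j-1}^T\mathbf g_{j-1}$ is a multiple of the unit vector $\tilde{\mathbf p}_j$, so $\tilde{\mathbf E}_j^T\mathbf g_{j-1}=\mathbf 0$. Later steps only add factors on the left, so $\tilde{\mathbf E}_i^T\mathbf g_{j-1}=\mathbf 0$. □

**Theorem 2.1** (Goutis) *If (1)–(4) is defined for $r$ steps, then so is (5)–(8), and for $i=1,\ldots,r$*

$$
(\tilde{\mathbf p}_i,\tilde{\mathbf t}_i)=\pm(\mathbf p_i,\mathbf t_i),\qquad
\tilde{\mathbf t}_i\tilde{\mathbf p}_i^T=\mathbf t_i\mathbf p_i^T,\qquad
\tilde{\mathbf E}_i=\mathbf E_i. \tag{9}
$$

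**Proof.** Since $\mathbf f_0=\mathbf g_0$, (9) holds for $i=1$. Suppose that it holds for the first $i$ steps, where $i<r$. Write (4) as

$$
\mathbf f_i=\mathbf y-b_1\mathbf t_1-\cdots-b_i\mathbf t_i, \tag{10}
$$

with coefficients that depend on the step. Up to sign, the vectors $\mathbf y,\mathbf t_1,\ldots,\mathbf t_{i-1}$ are $\mathbf g_0,\ldots,\mathbf g_{i-1}$, so $\mathbf E_i^T=\tilde{\mathbf E}_i^T$ annihilates them by Lemma 2.1. Multiplying (10) by $\mathbf E_i^T$ therefore leaves

$$
\mathbf E_i^T\mathbf f_i=-b_i\,\mathbf E_i^T\mathbf t_i. \tag{11}
$$

The left side is nonzero because $\mathbf p_{i+1}$ is defined. Hence $\tilde{\mathbf E}_i^T\mathbf g_i=\pm\mathbf E_i^T\mathbf t_i$ is a nonzero multiple of it, and normalising gives $\tilde{\mathbf p}_{i+1}=\pm\mathbf p_{i+1}$. The same sign passes to the score in (6) and cancels in (7). Thus (9) holds at step $i+1$. □

This completes the proof of the equivalence. The next statement is a supplement, and only here do we use the fact that (4) is a least squares fit.

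**Proposition 2.1** *If either algorithm is defined for $r$ steps, then both are, and the sign in (9) is $(-1)^{i-1}$. If (8) is replaced by $\mathbf g_i=-\tilde{\mathbf t}_i$, then under the same hypothesis $\tilde{\mathbf p}_i=\mathbf p_i$ and $\tilde{\mathbf t}_i=\mathbf t_i$ for $i=1,\ldots,r$.*

**Proof.** Suppose that the usual algorithm has reached $\mathbf p_i$ and $\mathbf t_i$. Let $\mathbf Q$ be the orthogonal projection onto the orthogonal complement of $\mathbf t_1,\ldots,\mathbf t_{i-1}$, and put $\mathbf u=\mathbf Q\mathbf t_i$. Since $\mathbf Q\mathbf y=\mathbf f_{i-1}$, equations (1) and (2) give

$$
\mathbf u^T\mathbf y=\mathbf t_i^T\mathbf f_{i-1}=\|\mathbf E_{i-1}^T\mathbf f_{i-1}\|>0 .
$$

In particular $\mathbf u\ne\mathbf 0$. So each score lies outside the span of the earlier ones, and the inverse in (4) exists. The vector $\mathbf u$ is orthogonal to $\mathbf t_1,\ldots,\mathbf t_{i-1}$. It is also orthogonal to $\mathbf f_i$, since it lies in the range of $\mathbf T_i$. Multiplying (10) by $\mathbf u^T$ gives $0=\mathbf u^T\mathbf y-b_i\|\mathbf u\|^2$, so $b_i>0$.

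Both algorithms can start exactly when $\mathbf X^T\mathbf y\ne\mathbf 0$. If both are defined for $i$ steps, then (11) holds, because its derivation uses only those steps. Since $b_i>0$, the vectors $\mathbf E_i^T\mathbf f_i$ and $\mathbf E_i^T\mathbf t_i$ either both vanish or point in opposite directions. In the first case both algorithms stop. In the second both continue, and $\mathbf g_i=s\,\mathbf t_i$ with $s=\pm1$ gives $\tilde{\mathbf p}_{i+1}=-s\,\mathbf p_{i+1}$. Under (8) the signs therefore alternate, starting from $+1$.

All the arguments leading to this sign rule, including Lemma 2.1 and Theorem 2.1, apply equally when $\mathbf g_i=-\tilde{\mathbf t}_i$. In that case $\tilde{\mathbf t}_i=\mathbf t_i$ gives $s=-1$, so by induction every sign in (9) is $+1$. □

## 3 Discussion

Equation (11) explains why the regression is unnecessary. All the fitted coefficients but one multiply vectors that deflation has already annihilated, and normalisation removes the size of the remaining one. Indeed, the proof of Theorem 2.1 uses nothing about (4) beyond the form (10). The theorem therefore remains true when the coefficients come from a ridge fit, a robust fit or any other rule, provided that the resulting algorithm is defined for $r$ steps.

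Goutis[3] arrives at the proportionality in (11) by studying the ranges of the matrices $\mathbf E_i$ and their intersections with subspaces determined by the scores. The saving here comes from following the null spaces of the matrices $\mathbf E_i^T$ instead, since these visibly grow from step to step. A self-contained Krylov proof must show, for each algorithm, that the loadings are orthonormal and that the first $i$ of them span the same space as $(\mathbf X^T\mathbf X)^j\mathbf X^T\mathbf y$, $0\le j<i$. It must then compare the two bases. Lemma 2.1 and the passage from (10) to (11) replace all of these steps.

The individual ingredients are classical. Lemma 2.1 is the elementary mechanism of Gram–Schmidt elimination, and the expression for $b_i$ in the proof of Proposition 2.1 is the partial regression formula of Frisch and Waugh[9]. The alternating sign is the counterpart of the familiar one between conjugate gradient residuals and Lanczos vectors[10]. What this note contributes is the direct derivation of the equivalence. All its statements concern exact arithmetic, and they do not address the numerical stability of either method.
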